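# A Single-Pass Hard Thresholding Algorithm with the Recovery Threshold of $\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that sparse recovery can be carried out at the cost of one iteration of Hard Thresholding Pursuit, with asymptotically no loss in the number of measurements. Our algorithm is deterministic, reads each entry of the $m\times N$ sensing matrix at most once, and is given neither the sparsity $s$ nor the noise level. For Gaussian and Bernoulli matrices and $s\le N^\alpha$, $\alpha<1$, it recovers any fixed $s$-sparse vector of dynamic range at most $\exp(N^{o(1)})$ from $(2+o(1))s\ln(N/s)$ measurements. This is the threshold of $\ell_1$ minimization. Under noise, it matches the worst-case error of the ideally tuned Lasso, constant included. Vectors of arbitrary shape need at most $(2+o(1))s\ln N$ measurements, and $O(s\ln N)$ suffice for all $s$-sparse vectors at once. Finally, we prove that randomized robust recovery under a restricted isometry condition requires reading $\Theta(sN)$ entries of the matrix.

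## 1 Compressive Sensing and the Cost of Recovery

We study the work needed to reconstruct an $s$-sparse vector $\mathbf x\in\mathbb R^N$ from $m\le N$ measurements $\mathbf y=\mathbf A\mathbf x+\mathbf e$. For a Gaussian matrix and $s\ll N$, $\ell_1$ minimization needs about $2s\ln(N/s)$ measurements [DT09, ALMT14]. The usual ways of reaching this threshold multiply by $\mathbf A$ and $\mathbf A^*$ many times. Plain thresholding of $\mathbf A^*\mathbf y$ uses a single product, but the number of measurements it needs grows with the dynamic range of $\mathbf x$ [FRG09].

Hard Thresholding Pursuit (HTP) [Fou11] repeats the thresholding step, refitting by least squares each time. To reduce the number of repetitions, Bouchot [Bou14] let the active set grow along a prescribed schedule. His bounds depend on the shape of $\mathbf x$, and he left open when to switch from fast to slow growth. We show that the whole pursuit fits inside a single product $\mathbf A^*\mathbf w$, provided that the entries of $\mathbf w$ are chosen while the product is being formed. The schedule is then determined by the data.

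The main result is Theorem 2. Suppose that the nonzero moduli of $\mathbf x$ occupy at most $P\le s$ dyadic intervals, and put $m_*=2s\ln(NP/s)$. In the noiseless setting, one pass through $m\ge(1+\varepsilon)m_*$ rows recovers $\mathbf x$ exactly with high probability. With independent noise of variance $\sigma^2$, the same pass gives

$$\|\mathbf x-\hat{\mathbf x}\|_2^2\le(1+o(1))\,\sigma^2\frac{m_*}{m-m_*}.\tag{1}$$

Section 2 reviews earlier work, defines the algorithm and proves the inequality on which its analysis rests. Sections 3 and 4 treat uniform and nonuniform recovery. Section 5 determines how much of the matrix can be left unread.

Our conventions are these:

- $S$ is the support of $\mathbf x$. The complement of a set $T$ is $\bar T$, and $\mathbf x_T$, $\mathbf A_T$ are the restrictions to the indices in $T$.
- $\mathbf g_i=(g_{ij})_j$ is the $i$th row of $\mathbf A$, and $\mathbf a_j$ is its $j$th column.
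- A random variable $g$ is *standard* if $\mathbb Eg=0$, $\mathbb Eg^2=1$ and $\mathbb Ee^{tg}\le e^{t^2/2}$ for all $t$. A matrix is standard if its entries are independent and standard. Gaussian and $\pm1$ matrices are examples.
- $\delta_k$ is the restricted isometry constant, $\max_{|T|\le k}\|\mathbf A_T^*\mathbf A_T-\mathbf I\|_{2\to2}$.
- $L=\ln N$ with $N\ge2$, and $c,C$ are positive absolute constants.
- Arithmetic is exact. Comparisons, logarithms, square roots and uniform random draws count as one operation each.

## 2 From ($f$-HTP) to a Single Pass

### 2.1 Previous Results

The ($f$-HTP) algorithm of [Bou14] keeps the $f(n)$ largest entries of $|\mathbf x^{n-1}+\mathbf A^*(\mathbf y-\mathbf A\mathbf x^{n-1})|$ and fits $\mathbf x^n$ on them by least squares. With $O(s)$ active indices, one iteration costs $O(mN+ms^2)$. Under restricted isometry conditions, the choices $f(n)=s$ and $f(n)=n$ finish in $O(s)$ iterations [BFH16]. So do Orthogonal Matching Pursuit (OMP) [Zha11] and CoSaMP [NT09]. For power and almost flat vectors, the bound in [Bou14] is $\operatorname{polylog}(s)$ iterations after $f$ reaches $s$.

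Sharp constants are known for methods that use many passes. (OMP) recovers a fixed vector from $O(s\ln N)$ Gaussian measurements [TG07], and from about $2s\ln(N-s)$ under assumptions on its entries [FlR12]. The Lasso constrained by the true value of $\|\mathbf x\|_1$ has worst-case squared error asymptotic to $\sigma^2m_1/(m-m_1)$, where $m_1\sim2s\ln(N/s)$ [OTH13]; see also [DMM11]. A trade-off between $m$ and the number of projected gradient steps is established in [ORS18].

One-pass methods have come from stochastic approximation [ANW12, SWL14, JKT23]. At low noise, the multistage method of [JKT23] spends of order $s\ln N$ new rows each time it halves the error. Its number of rows therefore depends on the target accuracy. A Bayesian online method with a known prior is analyzed by statistical physics in [RKI16]. To our knowledge, no one-pass method for these matrices was known to reach the $\ell_1$ threshold, or to recover all sparse vectors exactly from $O(s\ln N)$ rows.

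Several of our ingredients are borrowed. The selection rule is the step-up rule of [BH95], which was used inside a pursuit in [DTDS12]. Correlations from successive steps are combined in the decoder of [JB14], for a designed power profile. Wrong indices are controlled by independence and a maximal inequality, as in [TG07, FlR12]. The number $P$ is essentially the *profile* of [NT09].

### 2.2 The Algorithm

The first $m_0$ rows form a *pilot block* $(\mathbf A^0,\mathbf y^0)$. For a set $T$, define

$$\mathbf x^T:=\operatorname{argmin}\{\|\mathbf y^0-\mathbf A^0\mathbf z\|_2:\operatorname{supp}(\mathbf z)\subset T\},\qquad R(T):=\frac{\|\mathbf y^0-\mathbf A^0\mathbf x^T\|_2}{\sqrt{m_0}}.$$

We take the minimizer of least norm if there are several. Fix $\gamma>0$ and positive thresholds $\theta(t,d)$, nonincreasing in $t$ and nondecreasing in $d$.

The algorithm (1P-HTP) starts from $S^{m_0}=\emptyset$, $\mathbf u^{m_0}=\mathbf 0$ and $V_{m_0}=0$. For $n=m_0+1,\dots,m$, it sets $T=S^{n-1}$ and $R_n=R(T)$. It stops if $R_n=0$. Otherwise it *processes* row $n$ as follows:

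$$w_n:=\frac{y_n-\langle\mathbf g_n,\mathbf x^T\rangle}{R_n^2},\quad \mathbf u^n:=\mathbf u^{n-1}+w_n\mathbf g_n,\quad V_n:=V_{n-1}+w_n^2+\frac\gamma{R_n^2},\tag{1P-HTP$_1$}$$

$$S^n:=T\cup\{\text{indices of the }k_n\text{ largest entries of }|\mathbf u^n|\text{ outside }T\}.\tag{1P-HTP$_2$}$$

Here $k_n$ is the largest $k\ge0$ such that at least $k$ indices $j\notin T$ satisfy

$$|u_j^n|\ge\theta(|T|+k,d_n)\sqrt{V_n}.$$

The counter $d_n$ is the number of intervals $[(1+\gamma)^l,(1+\gamma)^{l+1})$, $l\in\mathbb Z$, visited by $V_{m_0+1},\dots,V_n$. Ties go to the smaller index. The output is $\hat{\mathbf x}=\mathbf x^T$ for the last active set $T$. Note that $R_n$ is nonincreasing.

**Remark 1** Each row outside the pilot block is read once, and the pilot block is read only in the selected columns. The updates of $\mathbf u$ amount to one product $\mathbf A^*\mathbf w$.

Our thresholds will depend on $t$ only through $\lceil t\rceil_2$, the least power of two that is at least $t$. One then finds $k_n$ by filtering through these dyadic levels from the top. If level $2^l$ gives no admissible $k$, at most $2^{l-1}$ candidates remain. This takes $O(N)$ comparisons per row.

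The active set only grows, so QR updates apply. When $O(s)$ indices are selected, the total cost is $O(mN+ms^2)$, that of one iteration of (HTP).

### 2.3 First Results

#### 2.3.1 Useful Inequalities

**Lemma 1** *Let $\mathbf B$ be a standard $n\times k$ matrix, let $g_1,\dots,g_n$ be independent standard variables, and let $\mathbf w\in\mathbb R^n$ be fixed. For $0<\eta<1$ and $\lambda>0$,*

$$\mathbb P\big(\|n^{-1}\mathbf B^*\mathbf B-\mathbf I\|_{2\to2}>\eta\big)\le2\cdot9^ke^{-c\eta^2n},\tag{2}$$

$$\mathbb P\Big(\max_{l\le n}\Big|\sum_{i\le l}w_ig_i\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2\|\mathbf w\|_2^2}\Big).\tag{3}$$

The first bound is the usual covering estimate [FR13, Chap. 9]. The second is Doob's inequality for $\exp(\pm t\sum_{i\le l}w_ig_i)$, optimized in $t$.

Write the noise as an extra column, $\mathbf e=\sigma\mathbf a_0$. Let $\mathbf B$ consist of the first $m_0$ rows of $[\mathbf a_0,\mathbf A]/\sqrt{m_0}$.

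**Lemma 2** *Let $U=S\cup T$, with the index $0$ added if $\sigma>0$. Suppose that $\|\mathbf B_U^*\mathbf B_U-\mathbf I\|_{2\to2}\le\eta\le1/2$. Put $\mathbf h=(\sigma,\mathbf x_{\bar T})$ and $\mathbf v=(\sigma,\mathbf x-\mathbf x^T)$. Then $\mathbf v-\mathbf h$ is supported on $T$ and depends linearly on $\mathbf h$, and*

$$\|\mathbf v-\mathbf h\|_2\le2\eta\|\mathbf h\|_2,\qquad(1-\eta)\|\mathbf h\|_2^2\le(1-\eta)\|\mathbf v\|_2^2\le R(T)^2\le(1+\eta)\|\mathbf h\|_2^2.\tag{4}$$

*Proof.* The normal equations give $\mathbf v-\mathbf h=-(\mathbf B_T^*\mathbf B_T)^{-1}\mathbf B_T^*\mathbf B\mathbf h$. Since $\mathbf h$ is supported on $U\setminus T$, this has norm at most $\eta\|\mathbf h\|_2/(1-\eta)$ and is orthogonal to $\mathbf h$. The remaining bounds follow from $R(T)=\|\mathbf B\mathbf v\|_2\le\|\mathbf B\mathbf h\|_2$. $\square$

#### 2.3.2 A Budget Inequality

The idea behind the weights $R_n^{-2}$ is as follows. While $j$ is unselected, row $n$ raises the squared signal-to-noise ratio of $u_j$ by about $x_j^2/R_n^2$. Without noise, these increments add up to about one, whatever the shape of $\mathbf x$. An index is selected once it has collected about $\theta^2$, so about $s\theta^2$ rows should suffice. The next lemma is the deterministic form of this count.

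For a processed row $i$, put

$$\mathbf p_i=\mathbf x_{S\setminus S^{i-1}},\qquad\xi_i=R_iw_i,\qquad\zeta_i=\frac{\langle\mathbf g_i,\mathbf p_i\rangle}{R_i},\qquad\beta_i=\frac{\|\mathbf p_i\|_2^2}{R_i^2},$$

$$X_i=2\xi_i\zeta_i-\beta_i(\xi_i^2+\gamma),\qquad Q_i=w_i^2\sum_jp_{ij}^2g_{ij}^2.$$

In Sections 2 to 4, sums over rows start at $m_0+1$.

**Lemma 3** *For every $\mathbf A$, $\mathbf e$, every $s$-sparse $\mathbf x$ and every processed row $n$,*

$$\sum_{i\le n}X_i\le\sum_{t=1}^s\theta(t,d_n)^2+2\Big(s\sum_{i\le n}Q_i\Big)^{1/2}.\tag{5}$$

*Proof.* Let $\tau_j$ be the last row $i\le n$ with $j\notin S^{i-1}$. Exchanging the order of summation gives

$$\sum_{i\le n}X_i=\sum_{j\in S}\big(2x_ju_j^{\tau_j}-x_j^2V_{\tau_j}\big).$$

Separate the contribution of row $\tau_j$ and use $2xu-x^2V\le u^2/V$. The $j$th term is then at most

$$\frac{(u_j^{\tau_j-1})^2}{V_{\tau_j-1}}+2\,|x_jw_{\tau_j}g_{\tau_jj}|,\tag{6}$$

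where the quotient is read as $0$ if $\tau_j=m_0+1$. By Cauchy–Schwarz, the second terms in (6) add up to at most $2(s\sum_iQ_i)^{1/2}$.

For the first terms, fix $i>m_0+1$. By the maximality of $k_{i-1}$, the $l$th largest entry of $|\mathbf u^{i-1}|$ outside $S^{i-1}$ is less than $\theta(|S^{i-1}|+l,d_{i-1})\sqrt{V_{i-1}}$. The indices with $\tau_j=i$ lie outside $S^{i-1}$, and those with $\tau_j<i$ lie inside it. Order $S$ by increasing $\tau_j$, and then by decreasing $|u_j^{\tau_j-1}|$. The quotient attached to the $t$th index is at most $\theta(t,d_n)^2$. $\square$

## 3 Uniform Recovery via (1P-HTP)

We first show that one matrix works for all signals, including those chosen with knowledge of its rows and their order.

**Theorem 1** *There are absolute constants $C_1,C_2$ with the following property. Run (1P-HTP) with $m_0=\lceil m/2\rceil$, $\gamma=1/8$ and the constant threshold $\theta=\sqrt{C_1L}$. Let $\mathbf A$ be standard, with $C_2sL\le m\le N$. With probability at least $1-4/N$, every $s$-sparse $\mathbf x$ is recovered exactly from $\mathbf y=\mathbf A\mathbf x$, and fewer than $2s$ indices are selected.*

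*Proof.* For $C_2$ large, (2) shows that $\mathbf A^0/\sqrt{m_0}$ has $\delta_{2s}\le\eta:=1/10$, except with probability $1/N$. Fix such a pilot block. Except with probability $1/N$, all other entries are at most $K=3\sqrt L$ in modulus.

We rule out two outcomes, simultaneously for all $\mathbf x$.

- (a) There is a first row $n$ with $|S^n\setminus S|\ge s$. In this case, let $J$ consist of $s$ indices from $S^n\setminus S$.
- (b) There is no such row, and all rows are processed. In this case, let $n=m$ and $J=\emptyset$.

If neither occurs, the algorithm stops with $R(T)=0$ and $|S\cup T|<2s$. Then $\mathbf x^T=\mathbf x$ by (4).

*A compact description of a run.* Call $(n,S,J,(S^{i-1})_{i\le n})$ the *record* of the run. It determines the times $\tau_j$ from the proof of Lemma 3. The chain of sets is specified by fewer than $2s$ indices and their entry times, so there are at most $N^{Cs}$ records.

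Given the record, introduce the parameters

$$q_i=R_i/R_{i-1}\in[0,1],\qquad b_j=x_j/R_{\tau_j}\in[-2,2]\quad(j\in S).$$

The range of $b_j$ comes from (4). We have $q_i=1$ unless the active set has just changed, so there are at most $3s$ free parameters.

For $i\le k$, put $\pi_{ik}=q_{i+1}\cdots q_k=R_k/R_i$. The nonzero entries of $\mathbf p_i/R_i$ are $b_j\pi_{i\tau_j}$. By Lemma 2, $(\mathbf x-\mathbf x^{S^{i-1}})/R_i$ is the image of $\mathbf p_i/R_i$ under a linear map of norm at most $2$. This map is determined by the record and the pilot block. Hence $\xi_i,\zeta_i,\beta_i$ are polynomials in the parameters. Consider

$$Y=\sum_{i\le n}\Big(X_i-\tfrac14\beta_i\xi_i^2\Big),\qquad Z_j=\frac{u_j^{\tau_j}}{\sqrt{V_{\tau_j}}}=\frac{\sum_{i\le\tau_j}\pi_{i\tau_j}\xi_ig_{ij}}{\big(\sum_{i\le\tau_j}\pi_{i\tau_j}^2(\xi_i^2+\gamma)\big)^{1/2}}\quad(j\in J).$$

These formulas make sense on the whole parameter box, where the last denominator is at least $\sqrt\gamma$. When the entries are bounded by $K$, the functions $Y,Z_j,\beta_i$ are $N^C$-Lipschitz on the box. Take a grid fine enough that rounding to it changes each of them by at most $1/100$. There are at most $N^{C_0s}$ pairs of a record and a grid point, where $C_0$ does not depend on $C_1,C_2$. By (4), we need only keep the pairs for which all $\beta_i\in[0.8,1.2]$.

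*Outcome (a).* Fix a pair. The variable $\xi_i$ involves only the entries $g_{il}$ with $l\in S\cup S^{i-1}$. These do not include any $g_{ij}$ with $j\in J$ and $i\le\tau_j$. Conditionally on the former entries, the $Z_j$ are therefore independent, and (3) gives

$$\mathbb P\big(|Z_j|\ge\theta-1\text{ for all }j\in J\big)\le\big(2e^{-(\theta-1)^2/2}\big)^s.$$

For $C_1$ large, the union of these events over all pairs has probability at most $1/N$. A run with outcome (a) has $|Z_j|\ge\theta$ for all $j\in J$, so it is excluded.

*Outcome (b).* Fix a pair. The summands of $Y$ are independent and uniformly subexponential. Lemma 2 gives $\mathbb E\xi_i\zeta_i=\beta_i$ and $\mathbb E\xi_i^2\le(1+4\eta^2)\beta_i\le5/4$. Each summand thus has mean at least

$$\beta_i\Big(2-\frac{25}{16}-\frac18\Big)\ge\frac14.$$

There are at least $m/3$ summands, so Bernstein's inequality yields $\mathbb P(Y\le m/20)\le e^{-cm}$. For $C_2$ large, the union over all pairs has probability at most $1/N$. Outside this union, a run with outcome (b) has $Y\ge m/20-1$.

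On the other hand, $Q_i\le K^2\beta_i\xi_i^2$. The last term of (5) is therefore at most $4sK^2+\frac14\sum_i\beta_i\xi_i^2$, and so $Y\le(C_1+36)sL$. This is a contradiction for $C_2$ large. $\square$

## 4 Nonuniform Recovery via (1P-HTP)

For a fixed vector, Lemma 3 is precise enough to give the leading constant.

### 4.1 Recovery

We use the following parameters, which involve only $m$ and $N$:

$$m_0=\Big\lceil\frac m{\sqrt L}\Big\rceil,\qquad\gamma=\frac1L,\qquad\theta(t,d)^2=2(1+\gamma)\ln\frac{NdL^3}{\lceil t\rceil_2}.\tag{7}$$

**Theorem 2** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$, and let $1\le P\le s\le N^\alpha$. Let $\mathbf x$ be an $s$-sparse vector whose nonzero moduli lie in at most $P$ intervals $[2^l,2^{l+1})$. Let $\mathbf y=\mathbf A\mathbf x+\sigma\mathbf a_0$, where $\sigma\ge0$ and $[\mathbf a_0,\mathbf A]$ is standard. Suppose that*

$$(1+\varepsilon)m_*\le m\le N,\qquad m_*:=2s\ln(NP/s).$$

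*With probability $1-o(1)$, (1P-HTP) with the parameters (7) selects at most $s/L$ indices outside $S$, and*

$$\|\mathbf x-\hat{\mathbf x}\|_2^2\le(1+o(1))\,\sigma^2\frac{m_*}{m-m_*}.$$

*In particular, $\hat{\mathbf x}=\mathbf x$ when $\sigma=0$. The $o(1)$ terms tend to zero as $N\to\infty$, at a rate depending only on $\alpha$ and $\varepsilon$.*

*Proof.* We use throughout that $m_*\ge2(1-\alpha)sL$.

*Step 1: the pilot block.* Put $\eta^2=sL^{1/4}/m_0$. Then

$$\eta^2\le sL^{3/4}/m=o(m_*/m).\tag{8}$$

There are at most $(N+1)^{s/L}\le e^{2s}$ sets $U=\{0\}\cup S\cup F$ with $|F|\le s/L$, and each has at most $3s$ elements. Apply (2) to all of them. With probability $1-o(1)$, the estimates (4) hold for every $T$ with $|T\setminus S|\le s/L$.

*Step 2: wrong indices.* Fix $j\notin S$, and run the algorithm with the same parameters but with $j$ barred from selection. The quantities $w_n,V_n,d_n$ of this auxiliary run are independent of $\mathbf a_j$.

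They also agree with those of the true run up to and including the row at which $j$ is selected. Indeed, removing a candidate that is not selected changes neither $k_n$ nor the selected set.

For a power of two $t\le2N$, let $F_t$ be the set of $j\notin S$ for which

$$\Big|\sum_{i\le n}w_ig_{ij}\Big|\ge\theta(t,d_n)\sqrt{V_n}$$

at some row $n$ of the auxiliary run of $j$. Condition on all columns other than $\mathbf a_j$. While $d_n=d$, the value $V_n$ stays in one interval $[v,(1+\gamma)v)$. By (3), the probability of a crossing during this period is at most

$$2\exp\Big(-\frac{\theta(t,d)^2}{2(1+\gamma)}\Big)=\frac{2t}{NdL^3}.$$

Summing over $d\le m\le N$ and over $j$ gives $\mathbb E|F_t|\le4t/L^2$.

Let $t_0=\lceil2s\rceil_2<4s$. There are $O(L)$ dyadic levels. By Markov's inequality, with probability $1-O(1/L)$,

$$|F_{t_0}|\le s/L\qquad\text{and}\qquad|F_t|\le t/4\ \text{ for all }t>t_0.$$

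The thresholds are nonincreasing in $t$, so $S^n\setminus S\subset F_t$ whenever $|S^n|\le t$. If $t/2<|S^n|\le t$ for some $t>t_0$, then $|S^n\setminus S|>t/2-s\ge t/4$, which is impossible. Hence $|S^n|\le t_0$, and

$$|S^n\setminus S|\le s/L\quad\text{for all }n.\tag{9}$$

*Step 3: the budget.* We claim that, with probability $1-o(1)$,

$$\sum_{i\text{ processed}}\beta_i\le(1+o(1))m_*.\tag{10}$$

Condition on a pilot block as in Step 1. Call row $i$ *regular* if it is processed and $|S^{i-1}\setminus S|\le s/L$. This is decided by the earlier rows. Under (9), all processed rows are regular.

Let $\mathbb E_i$ denote expectation given the earlier rows. For a regular row, $\xi_i$ is the inner product of a fresh row of $[\mathbf a_0,\mathbf A]$ with $\mathbf v/R_i$, where $\mathbf v$ is as in Lemma 2. This vector agrees with $\mathbf p_i$ on the support of $\mathbf p_i$. Therefore

$$\mathbb E_i\xi_i\zeta_i=\beta_i\le2,\qquad\mathbb E_i\xi_i^2\le\frac1{1-\eta},\qquad\mathbb E_i\xi_i^4\le C,\qquad\mathbb E_i\zeta_i^4\le C\beta_i^2.$$

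With Cauchy–Schwarz, these give

$$\mathbb E_iX_i\ge(1-2\eta-\gamma)\beta_i,\qquad\mathbb E_iX_i^2\le C\beta_i,\qquad\mathbb E_iQ_i\le C\beta_i.$$

Let $n$ be the first regular row at which the running sum of the $\beta_i$ exceeds $2m_*$, or the last regular row if there is none. If no row is processed, (10) is trivial. Otherwise $\sum_{i\le n}\beta_i\le2m_*+2$.

The stopped martingale $\sum_{i\le n}(X_i-\mathbb E_iX_i)$ thus has variance $O(m_*)$, and $\sum_{i\le n}Q_i$ has mean $O(m_*)$. By the inequalities of Chebyshev and Markov, with probability $1-O(L^{-1/2})$,

$$\sum_{i\le n}X_i\ge(1-2\eta-\gamma)\sum_{i\le n}\beta_i-\frac{m_*}{L^{1/4}},\qquad\sum_{i\le n}Q_i\le m_*\sqrt L,\qquad\sum_{i\le n}\xi_i^2\le N^2.\tag{11}$$

In particular, the last term of (5) is $O(m_*L^{-1/4})$.

Next we bound $d_n$. Since $R_i$ is nonincreasing, (11) gives

$$\gamma/R_i^2\le V_i\le2N^2/R_i^2\qquad(i\le n).$$

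By (4), we have $\mu_i^2/2\le R_i^2\le2(s+1)\mu_i^2$, where $\mu_i=\max(\sigma,\|\mathbf p_i\|_\infty)$. The numbers $\mu_i$ lie in at most $P+1$ dyadic intervals. So the numbers $\ln V_i$ lie in at most $P+1$ intervals of length $O(L)$, and $d_n\le CPL^2$. Using $s!\ge(s/e)^s$, we obtain

$$\sum_{t=1}^s\theta(t,d_n)^2\le2(1+\gamma)\,s\ln\frac{CeNPL^5}{s}=(1+o(1))m_*.$$

Lemma 3 and (11) now give $\sum_{i\le n}\beta_i\le(1+o(1))m_*$. For large $N$ this is less than $2m_*$, so $n$ is the last regular row. Together with (9), this proves (10).

*Step 4: the error.* Let $T$ be the final active set, $\mathbf p=\mathbf x_{\bar T}$ and $H=\sigma^2+\|\mathbf p\|_2^2$. If $H=0$, then $\hat{\mathbf x}=\mathbf x$ by (4). Otherwise $R(T)>0$, so all $m-m_0=(1-o(1))m$ rows were processed.

Put $b=\|\mathbf p\|_2^2/H$. Since $\|\mathbf p_i\|_2\ge\|\mathbf p\|_2$, (4) gives $\beta_i\ge b/(1+\eta)$ for every $i$. By (10),

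$$b\le(1+o(1))\,m_*/m,$$

which is bounded away from $1$. Hence $\sigma>0$ and $H=\sigma^2/(1-b)$. Finally, (4) and (8) yield

$$\|\mathbf x-\hat{\mathbf x}\|_2^2\le\|\mathbf p\|_2^2+4\eta^2H=\sigma^2\,\frac{b+4\eta^2}{1-b}\le(1+o(1))\,\sigma^2\frac{m_*}{m-m_*}.\qquad\square$$

### 4.2 The Case of Particular Shapes

Whenever $P=N^{o(1)}$, we have $m_*\sim2s\ln(N/s)$. Theorem 2 then matches both the threshold of $\ell_1$ minimization and the worst-case error of the Lasso. This covers every vector whose largest and smallest nonzero moduli have ratio at most $\exp(N^{o(1)})$. It covers every vector without exception if $s=N^{o(1)}$. Table 1 lists the shapes considered in [Bou14].

**Table 1** Asymptotic number of measurements sufficient for one pass

| Shape | flat | linear, power | Gaussian | arbitrary |
|---|---|---|---|---|
| $P$ | $1$ | $O(\ln 2s)$ | $O(\ln N)$ w.h.p. | at most $s$ |
| $m_*$ | $2s\ln(N/s)$ | $2s\ln(N/s)$ | $2s\ln(N/s)$ | at most $2s\ln N$ |

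**Remark 2** If $P=N^{o(1)}$ and $m/m_*\to\infty$, the bound (1) becomes $(2+o(1))\sigma^2s\ln(N/s)/m$. For Gaussian data this is the asymptotically minimax error [SC16]. It is reached here in one pass, with $s$ and $\sigma$ unknown.

## 5 Less than One Pass

We now ask how many entries of the matrix must be read at all. No preprocessing is allowed, unlike in the hashing approach of [JTD11]. In this section the matrices are normalized, and the noise is arbitrary.

### 5.1 A Sampled Pursuit

We combine length-squared sampling [CHW12] with early discarding by sequential tests [MN14]. Fix $\delta\in(0,1)$ and put $a=\sqrt{1-\delta}$. The algorithm keeps a set $T$, initially empty, and the residual $\mathbf r$ of the least-squares fit on $T$ using all rows. Write $\mathbf c=\mathbf A^*\mathbf r$.

Each *stage* makes trials of sizes $k=1,2,4,\dots$ until one succeeds. A trial sets $\vartheta=a\|\mathbf r\|_2/(20\sqrt k)$ and proceeds as follows.

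1. Draw $\lceil\log_2m\rceil$ batches of $\lceil8\cdot10^6k/a^2\rceil$ independent row indices, where $i$ has probability $r_i^2/\|\mathbf r\|_2^2$. A batch *votes* for $j$ if its average of $A_{ij}\|\mathbf r\|_2^2/r_i$ has modulus at least $2\vartheta$.
2. For each $j$, examine the batches in order. Discard $j$ after the first batch at which at most half of those examined have voted for it.
3. Compute $c_j$ exactly for the survivors. Let $J$ index the $k$ largest in modulus, or all of them if fewer survive. If $\|\mathbf c_J\|_2\ge a\|\mathbf r\|_2/4$, the trial succeeds and $J$ is added to $T$.

The algorithm returns the current fit when $\mathbf r=\mathbf 0$, or when the next trial would bring the sum of all trial sizes above $C_3s$.

**Theorem 3** *There are integers $C_3,C_4$, depending only on $\delta$, such that the following holds whenever $\delta_{C_4s}\le\delta$. For every $s$-sparse $\mathbf x$ and every $\mathbf e$, with probability at least $9/10$,*

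$$\|\mathbf x-\hat{\mathbf x}\|_2\le5\|\mathbf e\|_2/a.$$

*In expectation, the algorithm reads $O_\delta(sN)$ entries of $\mathbf A$ and performs $O_\delta(sN+ms^2)$ operations.*

*Proof.* Take $C_4>800C_3/a^2+1$, with $C_3$ chosen below. A sampled term has mean $c_j$ and second moment at most $2\|\mathbf r\|_2^2$. A batch average therefore errs by $\vartheta$ or more with probability at most $10^{-4}$. At least half of $l$ batches do so with probability at most $2^l10^{-2l}=50^{-l}$.

Consequently, a column with $|c_j|\le\vartheta$ survives $l$ batches with probability at most $50^{-l}$. A column with $|c_j|\ge3\vartheta$ is discarded with probability at most $1/49$.

*Cost.* The columns with $|c_j|\le\vartheta$ cost $O_\delta(kN)$ per trial in expectation. There are at most $800k/a^2$ other columns, because $\|\mathbf c_U\|_2^2\le2\|\mathbf r\|_2^2$ for $|U|\le C_4s$. Each of those costs $O_\delta(k\log m+m)$ operations and has $m\le N$ entries. Sampling costs $O_\delta(m+k\log^2m)$. Summing over the trials and adding the QR updates gives the stated bounds.

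*One stage.* Call a stage *active* if it starts with $\|\mathbf r\|_2>4\|\mathbf e\|_2$. For $\mathbf p=\mathbf x_{\bar T}$, the restricted isometry condition then gives

$$a\|\mathbf p\|_2\le\|\mathbf r\|_2+\|\mathbf e\|_2\le\tfrac54\|\mathbf r\|_2.\tag{12}$$

Let $H$ be a smallest set with $\|\mathbf p_{\bar H}\|_2\le\|\mathbf r\|_2/(4\sqrt2)$, and let $h=|H|$. We have

$$\|\mathbf r\|_2^2=\langle\mathbf r,\mathbf A\mathbf p+\mathbf e\rangle\le\|\mathbf c_H\|_2\|\mathbf p\|_2+\tfrac12\|\mathbf r\|_2^2.$$

By (12), $\|\mathbf c_H\|_2^2\ge(2a\|\mathbf r\|_2/5)^2=64k\vartheta^2$. In particular $h\ge1$.

If $k\ge h$, the entries of $\mathbf c_H$ of modulus at least $3\vartheta$ carry energy at least $55k\vartheta^2$. By Markov's inequality, half of this energy survives with probability at least $47/49$. The trial then succeeds, since it needs only $25k\vartheta^2$. Given the past, the expected sum of the sizes requested in an active stage is therefore at most $4h+2h\sum_{l\ge1}(4/49)^l\le5h$.

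*All stages.* A success multiplies $\|\mathbf r\|_2^2$ by at most $1-a^2/32$. Choose $M$ with $(1-a^2/32)^{M/2}\le a/(5\sqrt2)$. If the stage $M$ steps after a given one is still active, (12) shows that its missing part has norm at most $\|\mathbf r\|_2/(4\sqrt2)$. By the minimality of $H$, at least $h$ indices of $S$ were selected in between.

Along each residue class of active stages modulo $M$, the values of $h$ thus add up to at most $s$. Here the last stage of the class is charged to the indices still missing. The expected total size requested in active stages is at most $5Ms$.

Take $C_3=50M$. With probability at least $9/10$, the budget does not interrupt an active stage. The final residual is then at most $4\|\mathbf e\|_2$, and $a\|\mathbf x-\hat{\mathbf x}\|_2\le5\|\mathbf e\|_2$. $\square$

### 5.2 A Matching Lower Bound

The order $sN$ cannot be improved, however many measurements are taken. Our argument hides a set of columns, as does the lower bound of [CdW23] for approximate Lasso minimization, which is tight up to logarithms.

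**Theorem 4** *Let $N\ge6s$, and let $\mathbf A$ have independent symmetric entries $\pm1/\sqrt m$. Suppose that a randomized algorithm is given $\mathbf y=\mathbf A\mathbf x+\mathbf e$ and adaptively reads at most $q$ entries of $\mathbf A$. If, for every fixed $s$-sparse $\mathbf x$ and every fixed $\mathbf e$, it achieves $\|\mathbf x-\hat{\mathbf x}\|_2\le D\|\mathbf e\|_2$ with probability at least $3/4$, then $q\ge c\,sN/D^2$.*

*Proof.* Form $s$ disjoint groups of $n=\lfloor N/s\rfloor\ge6$ columns. Let $\mathbf x$ equal $1/\sqrt s$ at one uniformly chosen position in each group, and $0$ elsewhere. Let $e_i=\sigma\lambda_i/\sqrt m$, where $\sigma=1/(20D)$ and the $\lambda_i$ are independent with density $e^{-|t|}/2$.

Since $\mathbb E\|\mathbf e\|_2^2=2\sigma^2$, we have $\|\mathbf x-\hat{\mathbf x}\|_2\le1/4$ with probability at least $2/3$. In each group, guess the position where $\hat{\mathbf x}$ is largest. A wrong guess contributes at least $1/(2s)$ to the squared error. So the expected fraction of correct guesses is at least $\frac23\cdot\frac78=\frac7{12}$.

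At most a quarter of the groups receive more than $4q/s$ queries. Hence some fixed group is guessed correctly, with at most $4q/s$ queries to it, with probability at least $1/3$. Abort the algorithm if it tries to exceed this number.

Reveal $\mathbf y$, the other hidden positions, and all entries outside this group. The law of these data does not depend on the hidden position $j$. Given the data and $j$, the entries of the group are independent. They are fair, except in column $j$, where the log-odds have modulus at most $2/(\sigma\sqrt s)$.

Let $\mathbb P_j$ be the resulting law of the transcript. Let $\mathbb Q$ be its law when all entries of the group are fair and independent of the revealed data. The relative entropy of a fair sign with respect to a sign with log-odds $t$ is $\ln\cosh(t/2)\le t^2/8$. If $q_j$ counts the queries to column $j$, the chain rule gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_j)\le\frac{\mathbb E_{\mathbb Q}q_j}{2\sigma^2s}.$$

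Apply Pinsker's inequality, average over $j$, and use $\sum_jq_j\le4q/s$. This yields

$$\frac13\le\frac1n+\sqrt{\frac q{\sigma^2s^2n}}.$$

Therefore $q\ge\sigma^2s^2n/36$. $\square$

## 6 Conclusion

The effort to shorten thresholding pursuits can be carried down to the cost of one iteration. For random matrices, a single weighted pass gives uniform exact recovery. For a fixed vector, it matches the leading constants of $\ell_1$ minimization and the Lasso. With randomization, the number of entries that a robust decoder must read under a restricted isometry condition is of order exactly $sN$.

Some points remain open. The factor $P$ in $m_*$ matters only for vectors spread over polynomially many dyadic scales, and we do not know whether a single pass can avoid it. Theorem 1 does not treat adversarial noise. The error terms in Theorem 2 decay only like negative powers of $\ln N$, so the choice of parameters at practical sizes calls for a numerical study, which we have not made.
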